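# Data Migration with Lookahead: The Optimal Competitive Ratio under Symmetric Prices

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cloud user with geo-dispersed data must repeatedly choose one of $K$ data centers for processing, and pays to move the retained data whenever the choice changes. With exact lookahead of $l$ slots, the randomized fixed horizon control (RFHC) algorithm of Zhang *et al.* is $(1+\frac{1}{l+1}\frac{\kappa}{\lambda})$-competitive, where $\kappa$ is the largest migration price and $\lambda$ is the smallest per-slot cost, both per retained byte. In the same model, we give a polynomial-time randomized algorithm that replaces $\kappa$ by the *dispersion* $Q\le(1-1/K)\kappa$. This is the largest expected migration price between two data centers drawn independently from a common distribution. When the retained volume may vary freely, the new ratio is exactly optimal against oblivious adversaries, for every symmetric price matrix, every $\lambda>0$ and every $l\ge0$. Over all price matrices, symmetric or not, the optimal worst-case ratio is $1+\frac{K-1}{K(l+1)}\frac{\kappa}{\lambda}$. For a given asymmetric matrix, and for constant volume, our upper and lower bounds agree up to $O(1/l^2)$.**

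***Index Terms*—Cloud Computing, Online Algorithms, Lookahead, Metrical Task Systems**

## I. Introduction

Analytics frameworks such as MapReduce work best inside a single data center, while their input is often produced around the world. The cheapest place to aggregate the input changes with traffic and prices. Following these changes is costly, because historical data must move with the computation.

Zhang, Wu, Li, Guo, Chen and Lau [1] formulated this trade-off as an online problem and gave two algorithms. Their online lazy migration (OLM) algorithm is $\epsilon(1+\max\{\beta_1,1/\beta_2\})$-competitive. Here $\epsilon$ bounds the ratio between any two non-migration costs in one slot, and $\beta_1,\beta_2>0$ are tuning parameters. Their RFHC algorithm sees $l$ slots ahead and is $(1+\frac1{l+1}\frac\kappa\lambda)$-competitive. They gave no lower bound.

RFHC cuts time into frames and follows the cheapest plan in each. For an arbitrarily small saving, that plan may leave the data far from where they are needed next. We *hedge* against this by drawing the last data center of each frame from the solution of a small zero-sum game.

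We keep the assumptions of [1]: migration costs obey the triangle inequality, predictions are exact, the horizon is known, and the adversary is oblivious. Our contributions are the following.

▷ We design the *hedged fixed horizon control* (HFHC) algorithm, with competitive ratio
$$1+\frac{1}{l+1}\frac{Q(d)}{\lambda},\qquad Q(d)=\max_{\pi}\sum_{i,k}\pi_i\pi_k\,d(i,k).$$
Here $d(i,k)$ is the migration price per byte, and $\pi$ ranges over distributions on the data centers. This is strictly below the ratio of RFHC for every nonzero $d$ and every $l$. HFHC uses the same information as RFHC and has no tuning parameter.

▷ We prove that no randomized algorithm does better, for any symmetric $d$, when the retained volume may vary freely. This also gives the exact worst-case ratio in terms of $K,\kappa,\lambda$ and $l$. The gain over RFHC is a constant factor in the excess over 1, and the lower bound shows that no more is available.

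▷ For every $d$, symmetric or not, we show that the optimal ratio is $1+\frac{Q(d)}{\lambda l}+O(1/l^2)$ even at constant volume. This gives the leading constant for finite metrical task systems with lookahead and service costs at least $\lambda$.

▷ When $\epsilon$ is also prescribed and processing prices may vary over time, we determine the optimal worst-case ratio exactly if $l=0$ or $\epsilon-1\ge\kappa/\lambda$. In all other cases we determine its excess over 1 within a factor of two.

Sec. II reviews earlier work and Sec. III states the model. Sec. IV presents the algorithm and Sec. V the lower bounds. Sec. VI compares the guarantees numerically, and Sec. VII concludes.

## II. Related Work

The closest work is [1], from which we take the model, the dynamic program within a frame, and the random shift of the frames. Shifted frames go back to the averaging fixed horizon control of Lin *et al.* [2].

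Lookahead has since been studied in several related models. Lin, Goel and Wierman [3] obtain a randomized ratio of $1+O(1/l)$ for non-convex costs under a growth condition, by ending each frame at a minimizer of the current cost. Shi, Lin and Jiao [4] combine lookahead with regularization for fractional covering problems, and give a lower bound that matches up to a factor depending on the problem size. Li, Qu and Li [5] obtain exponential decay in $l$ for strongly convex costs with quadratic switching. Wang *et al.* [6] treat combinatorial decisions with imperfect predictions, and charge each planning window a multiple of the largest switching cost. We know of no earlier improvement on the constant $\kappa$ in the general model of [1], and of no exact lower bound for it.

With constant volume and symmetric prices, the problem is a metrical task system. Without lookahead, its optimal ratio is $2K-1$ for deterministic algorithms [7], and $\Theta(\log^2K)$ for randomized algorithms on worst-case metrics [8], [9]. These bounds need a fixed metric. Theorem 4 shows that with varying volume the ratio grows linearly in $\kappa/\lambda$, already for $K=2$.

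Our tools are classical. The quantity $Q(d)$ is the maximum of Rao's quadratic entropy [10], and is also studied in distance geometry [11]. Lemma 2 applies the minimax theorem and answers the adversary's distribution by sampling from it. This is the idea behind Thompson sampling, and Kesselheim *et al.* [12] develop it for competitive analysis as posterior matching. The lower bounds use Yao's principle [13].

## III. The Data Migration Problem

### A. System Model

There are $K\ge2$ data centers and a known number $T$ of time slots. In slot $t$, the user's locations produce $F(t)$ bytes in total. Each byte travels from its location through a gateway to an entry data center, and then to the aggregation data center $y_t$.

Once $y_t=k$ is fixed, the best routing is given by a linear program [1, Eqn. (10)], which we assume feasible. It does not affect other slots. Let $c_t(k)\ge0$ be the resulting sum of bandwidth, latency, storage and computation costs. We call it the *service cost*.

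The volume of history needed in slot $t$ is
$$H_t=\sum_{\nu<t}\alpha_{\nu,t}F(\nu),\tag{1}$$
with known weights $\alpha_{\nu,t}\in[0,1]$. Moving it from $i$ to $k$ costs $d_t(i,k)=\phi_{ik}(H_t)\ge0$, for known functions $\phi_{ik}$. As in [1],
$$d_t(k,k)=0,\qquad d_t(i,j)\le d_t(i,k)+d_t(k,j),\tag{2}$$
and the first placement is free: $d_1\equiv0$. Symmetry is assumed only where stated.

### B. Problem Formulation

The cost of a schedule $y=(y_1,\dots,y_T)$, with $y_0$ arbitrary, is
$$\mathbb C(y)=\sum_{t=1}^T\big(c_t(y_t)+d_t(y_{t-1},y_t)\big).$$
Its minimum is $OPT$. An algorithm with *lookahead* $l$ chooses $y_t$ knowing the input of slots $1,\dots,t+l$. By (1), this input also determines $H_{t+l+1}$, and hence $d_{t+l+1}$. RFHC leaves this information unused.

**Parameters.** A *price matrix* is a nonnegative matrix $d$ satisfying (2). We consider instances with
$$d_t(i,k)\le H_t\,d(i,k),\qquad c_t(k)\ge\lambda H_t\qquad\text{for all }t,i,k,\tag{3}$$
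where $\lambda>0$, and we put $\kappa=\max_{i,k}d(i,k)$. With the smallest valid $d$ and the largest valid $\lambda$, these are the parameters of [1, Theorem 4]. Let $\mathcal I(d,\lambda)$ be the class of instances that satisfy (3) and have $\phi_{ik}(z)=d(i,k)z$.

**Performance measures.** Let $ALG$ be the cost of an algorithm. It is *$r$-competitive* if $E[ALG]\le r\cdot OPT$ on every fixed input. It has *loss rate* $\gamma$ if $E[ALG]\le OPT+\gamma\sum_tH_t$ on every fixed input. Our lower bounds remain true if these definitions allow an additive constant independent of $T$ and of the input sequence.

**Dispersion.** Let $\Delta$ be the set of distributions on the data centers, and let $Q(d)=\max_{\pi\in\Delta}\pi^\top d\,\pi$.

**Lemma 1.** *Every price matrix satisfies $\kappa/4\le Q(d)\le(1-1/K)\kappa$. The upper bound is attained by uniform prices, $d(i,k)=\kappa$ for $i\ne k$. Collinear prices, $d(i,k)=|z_i-z_k|$ with $z_i\in\mathbb R$, have $Q(d)=\kappa/2$.*

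*Proof:* We have $\pi^\top d\pi\le\kappa(1-\sum_k\pi_k^2)\le\kappa(1-1/K)$, with equality for uniform prices and uniform $\pi$. Mass $1/2$ on each end of a most expensive pair gives at least $\kappa/4$, and gives $\kappa/2$ if $d$ is symmetric. For collinear prices, let $p(u)=\sum_{k:z_k\le u}\pi_k$. Then $\pi^\top d\pi=\int2p(u)(1-p(u))\,du\le\kappa/2$. □

## IV. The Hedged Fixed Horizon Control Algorithm

### A. Algorithm Design

Draw $p$ uniformly from $\{1,\dots,l+1\}$, and let
$$\Omega_p=\{t\in\{2,\dots,T\}: t\equiv p \pmod{l+1}\}.$$
A frame starts at slot 1 and at each slot of $\Omega_p$. Every frame has at most $l+1$ slots.

Consider the first slot of a frame $[a,b]$. Let $W(k)$ be the least cost of slots $a,\dots,b$ over plans that start from the actual $y_{a-1}$ and end with $y_b=k$. If $b<T$, define
$$W^+(j)=\min_k\{W(k)+d_{b+1}(k,j)\},$$
$$R(k,j)=W(k)+d_{b+1}(k,j)-W^+(j).$$
Thus $R(k,j)$ is the loss from ending the frame at $k$ if the data are then wanted at $j$. Since $b\le a+l$, these numbers are known in slot $a$. HFHC solves the linear program
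$$\text{minimize }\theta\quad\text{subject to: } q\in\Delta,\quad\sum_kq_kR(k,j)\le\theta\ \ \forall j,\tag{4}$$
and draws the endpoint of the frame from $q$.

**Algorithm 1** The Hedged Fixed Horizon Control (HFHC) Algorithm

```
1: Draw p uniformly from {1,...,l+1} and form the frames;
2: for each frame [a,b], at slot a, do
3:     Compute c_t(k) for all t in [a,b] and all k;
4:     Compute W(k) for all k by dynamic programming;
5:     if b = T then choose k minimizing W(k);
6:     else solve (4) and draw k from q;
7:     Follow a plan of cost W(k) that ends at k;
```

### B. Competitive Analysis

The first lemma bounds the value of (4), whatever happens inside the frame.

**Lemma 2.** *Let $g\in\mathbb R^K$ satisfy $\pi^\top d_{b+1}\pi\le\sum_j\pi_jg_j$ for all $\pi\in\Delta$. Then some $q\in\Delta$ satisfies $\sum_kq_kR(k,j)\le g_j$ for all $j$. In particular, the value of (4) is at most $Q(d_{b+1})$.*

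*Proof:* For each $u$, let $\sigma(u)$ attain the minimum that defines $W^+(u)$. By the triangle inequality,
$$\begin{aligned}R(\sigma(u),j)&\le W(\sigma(u))+d_{b+1}(\sigma(u),u)+d_{b+1}(u,j)-W^+(j)\\&=W^+(u)-W^+(j)+d_{b+1}(u,j).\end{aligned}$$
Fix $\pi\in\Delta$, multiply by $\pi_u\pi_j$, and sum over $u$ and $j$. The two $W^+$ terms cancel. If $q$ is the distribution of $\sigma(u)$ for $u\sim\pi$, we obtain
$$\sum_{k,j}q_k\pi_jR(k,j)\le\pi^\top d_{b+1}\pi\le\sum_j\pi_jg_j.$$
Hence
$$\max_{\pi\in\Delta}\min_{q\in\Delta}\sum_{k,j}q_k\pi_j\big(R(k,j)-g_j\big)\le0.$$
By von Neumann's minimax theorem, a single $q$ works for all $\pi$, including the point masses. For the last claim, take $g_j=Q(d_{b+1})$ for all $j$. □

**Lemma 3.** *For every $p$ and every fixed schedule $z$, HFHC satisfies*
$$E[ALG\mid p]\le\mathbb C(z)+\sum_{t\in\Omega_p}Q(d_t).$$

*Proof:* Let the frames be $[a_n,b_n]$, $n=1,\dots,N$. Let $A_n$ be the cost of HFHC in frame $n$, including its migration in slot $a_n$. Define
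$$\Phi_n=d_{a_n}(y_{a_n-1},z_{a_n}),\qquad B_n=\sum_{t=a_n}^{b_n}\big(c_t(z_t)+d_{t+1}(z_t,z_{t+1})\big),$$
omitting the term with $d_{T+1}$. Since $d_1\equiv0$, we have $\Phi_1=0$ and $\sum_nB_n=\mathbb C(z)$.

Let $n<N$, put $j=z_{b_n+1}$, and condition on all draws before frame $n$. One available plan joins $z$ in slot $a_n$ and then follows it. Hence $W^+(j)\le\Phi_n+B_n$. By Lemma 2,
$$\begin{aligned}E[A_n+\Phi_{n+1}\mid\text{past}]&=\sum_kq_k\big(W(k)+d_{b_n+1}(k,j)\big)\\&=W^+(j)+\sum_kq_kR(k,j)\\&\le\Phi_n+B_n+Q(d_{b_n+1}).\end{aligned}\tag{5}$$
In the last frame HFHC takes a cheapest plan, so $A_N\le\Phi_N+B_N$. Take expectations and add these inequalities. The $\Phi$ terms telescope, and the slots $b_n+1$ with $n<N$ are exactly those of $\Omega_p$. □

**Theorem 1.** *On every instance, HFHC satisfies*
$$E[ALG]\le OPT+\frac1{l+1}\sum_{t=2}^TQ(d_t).$$
*Under (3), it has loss rate $Q(d)/(l+1)$, and its competitive ratio is at most*
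$$1+\frac1{l+1}\frac{Q(d)}\lambda\ \le\ 1+\frac{K-1}{K(l+1)}\frac\kappa\lambda.$$

*Proof:* Apply Lemma 3 to an optimal schedule. Each $t\ge2$ lies in $\Omega_p$ for exactly one $p$, so averaging over $p$ gives the first claim. Under (3), $Q(d_t)\le H_tQ(d)$ and $\sum_tH_t\le OPT/\lambda$. The last inequality is Lemma 1. □

A sharper analysis of RFHC could not give this bound. Let $d(u,v)=\kappa$, $T=2$, $H_2=1$ and $d_2=d$. Put $c_1(u)=0$, $c_1(k)=\eta>0$ for $k\ne u$, and $c_2(k)=\lambda+d(k,v)$. Lemma 4 below realizes these costs, and $OPT\le\lambda+\eta$. With probability $1/(l+1)$, RFHC starts a frame in slot 2. It has then chosen $u$ in slot 1 and pays at least $\lambda+\kappa$. Otherwise it pays at least $\lambda$. Letting $\eta\to0$ shows that its ratio is exactly $1+\frac1{l+1}\frac\kappa\lambda$.

**Theorem 2.** *HFHC runs in polynomial time. It uses $K$ routing programs and $O(K^2)$ further operations per slot, and one linear program with $K+1$ variables per frame.*

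*Proof:* Each $c_t(k)$ takes one routing program. The dynamic program starts from $W_a(k)=d_a(y_{a-1},k)+c_a(k)$ and computes
$$W_t(k)=c_t(k)+\min_i\{W_{t-1}(i)+d_t(i,k)\},$$
ending with $W=W_b$. Each step takes $O(K^2)$ operations, as does forming $R$. It remains to solve (4) and sample from its solution. □

The algorithm never computes $Q(d)$ and need not know $\lambda$.

### C. Unequal Cost Floors

One very cheap data center makes $\lambda$ small and weakens both Theorem 1 and the bound of [1]. A weighted form of (4) avoids this.

**Theorem 3.** *Suppose $d_t\le H_td$ and $c_t(k)\ge\lambda_kH_t$, for known $\lambda_k>0$. Replace the right side of the $j$-th constraint in (4) by $\theta\lambda_j$. Then HFHC is $(1+\frac\rho{l+1})$-competitive, where*
$$\rho=\max_{\pi\in\Delta}\frac{\pi^\top d\,\pi}{\sum_k\pi_k\lambda_k}.$$

*Proof:* Lemma 2 with $g_j=\rho\lambda_jH_{b+1}$ shows that the modified program has value at most $\rho H_{b+1}$. With $t=b_n+1$, the term $Q(d_t)$ in (5) can thus be replaced by $\rho\lambda_{z_t}H_t\le\rho\,c_t(z_t)$. Summing over frames and averaging over $p$ gives $E[ALG]\le\mathbb C(z)+\frac\rho{l+1}\sum_tc_t(z_t)$. Take $z$ optimal. □

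For any $v$, the inequality $d(i,k)\le d(i,v)+d(v,k)$ gives
$$\rho\le\max_j\frac{d(j,v)+d(v,j)}{\lambda_j}.$$
The right side corresponds to the growth condition of [3]. In particular, $\rho$ stays bounded when a single $\lambda_v$ tends to zero, whereas $\kappa/\lambda$ diverges.

## V. Lower Bounds

### A. Two Preliminary Lemmas

We describe hard inputs by their costs and volumes. We first check that such inputs occur in the model of [1].

**Lemma 4.** *Fix $d$ and $\eta,B>0$. Consider sequences with $H_1=0$, $\eta\le H_t\le1$ for $2\le t\le T+1$, and $0\le c_t(k)\le B$. All of them can be realized with $d_t=H_td$, in each of two ways:*

*(a) by time-varying processing prices, with all routes free;*

*(b) in one network with fixed prices and latencies, by varying only the data generated.*

*In both cases the input of slot $t$ depends only on $c_t$, $H_t$ and $H_{t+1}$.*

*Proof:* Let $\phi_{ik}(z)=d(i,k)z$. Retain only the previous slot's data, with weight $1/2$, and generate $F(t)=2H_{t+1}$ bytes in slot $t$. Let link capacities be ample and bandwidth free.

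For (a), set all latencies to zero. Data center $k$ charges $c_t(k)/(H_t+F(t))$ per processed byte in slot $t$.

For (b), let storage and processing be free, and let a byte cost the total latency of its route. Take locations $0,\dots,K$ and gateways $0,\dots,K$, and put $\Gamma=KB/\eta$. The latency is zero from location $n$ to gateway $n$, from gateway $n$ to each data center $i\ne n$, and from a data center to itself. All other latencies equal $\Gamma$.

The cheapest route from location $n$ to aggregation point $k$ then costs $\Gamma$ per byte if $n=k$, and zero otherwise. Each location $k\ge1$ generates $c_t(k)/\Gamma$ bytes. These total at most $\eta\le F(t)$, and location 0 generates the rest. □

Time-varying prices as in (a) are used in [1, Sec. VI-C]. Below, we always set the auxiliary value $H_{T+1}$ to 1.

Fix a distribution $\pi$ attaining $Q=Q(d)$, and let $S$ be its support. Define
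$$e(k)=\sum_j\pi_jd(k,j),\qquad M=\max_{k\in S}e(k),\qquad\delta=\tfrac12\max_{i,k}|d(i,k)-d(k,i)|.$$
Then $\sum_k\pi_ke(k)=Q$, and $\delta=0$ for symmetric prices.

**Lemma 5.** $Q\le M\le Q+\delta$.

*Proof:* The first inequality holds because $Q$ is an average of $e$ over $S$. Let $e'(k)=\sum_j\pi_jd(j,k)$. The derivative of $\pi^\top d\pi$ with respect to $\pi_k$ is $e(k)+e'(k)$. Mass can be shifted in either direction between two points of $S$, so by optimality this derivative is constant on $S$. Its average under $\pi$ is $2Q$. Hence $e(k)=Q+\frac12(e(k)-e'(k))\le Q+\delta$ for $k\in S$. □

### B. Optimality of HFHC

**Theorem 4.** *Fix any price matrix $d$, any $\lambda>0$ and any $l\ge0$. On $\mathcal I(d,\lambda)$, every randomized algorithm with lookahead $l$ has loss rate at least $Q/(l+1)$, and competitive ratio at least*
$$1+\frac{Q}{\lambda(l+1)+\delta}.$$

*Proof:* Fix $\eta\in(0,1]$. The input consists of $N$ blocks of $l+2$ slots. Number the slots within a block $0,\dots,l+1$. The volume is $\eta$ in slot 0, except that it is 0 in the very first slot of the input. It is 1 in all other slots.

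For each block draw $J\sim\pi$ independently. With $[x]^+=\max\{x,0\}$, set
$$\begin{aligned}c_0(k)&=\lambda\eta+[M-e(k)]^+,\\c_s(k)&=\lambda\qquad(1\le s\le l),\\c_{l+1}(k)&=\lambda+d(k,J).\end{aligned}\tag{6}$$
By Lemma 4 with $B=\lambda+\kappa$, every outcome is an instance in $\mathcal I(d,\lambda)$.

*Online cost.* Let $k$ be the algorithm's choice in slot 0 of a block. At that time it has seen the input only up to slot $l$ of the block, so $k$ is independent of $J$. By the triangle inequality, its migrations in slots $1,\dots,l+1$ and the term $d(\cdot,J)$ in the last slot total at least $d(k,J)$. Given $k$, its expected cost in the block is therefore at least
$$\lambda\eta+\lambda(l+1)+[M-e(k)]^++e(k)\ \ge\ \lambda\eta+\lambda(l+1)+M.\tag{7}$$

*Offline cost.* Consider the schedule that moves to $J$ in slot 0 of each block and stays there for the block. The move costs at most $\kappa\eta$. Since $J\in S$, the bracket in (6) equals $M-e(J)$, whose mean is $M-Q$. The expected cost per block is thus at most
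$$\kappa\eta+\lambda\eta+\lambda(l+1)+M-Q.\tag{8}$$

A guarantee that holds on every fixed input also holds on average over these inputs. Let $N\to\infty$, which removes any additive constant, and then let $\eta\to0$. By (7) and (8), the competitive ratio is at least
$$1+\frac{Q}{\lambda(l+1)+M-Q},$$
and Lemma 5 gives the stated bound. Also, (7) exceeds (8) by $Q-\kappa\eta$, while the volumes in a block sum to at most $l+1+\eta$. This gives the bound on the loss rate. □

**Corollary 1.** *For randomized algorithms with lookahead $l$, HFHC attains each of the following optimal values.*

1. *For every symmetric $d$, the optimal competitive ratio on $\mathcal I(d,\lambda)$ is $1+\frac1{l+1}\frac{Q(d)}\lambda$.*
2. *For every $d$, the optimal loss rate on $\mathcal I(d,\lambda)$ is $\frac{Q(d)}{l+1}$.*
3. *Over all instances satisfying (3) with given $K,\kappa,\lambda$, the optimal competitive ratio is $1+\frac{K-1}{K(l+1)}\frac\kappa\lambda$.*

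*Proof:* Combine Theorems 1 and 4. For the lower bound in item 3, take uniform prices and use Lemma 1. □

Randomization is necessary for this improvement. Let $d$ be symmetric with $d(u,v)=\kappa$. Replace the bracket in (6) by $\kappa-\max\{d(k,u),d(k,v)\}$, which vanishes at $u$ and $v$. Against a deterministic algorithm, let $J$ be whichever of $u,v$ is farther from its choice in slot 0. The algorithm pays at least $\lambda(l+1)+\kappa$ per block, and the offline schedule pays at most $\lambda(l+1)+(\kappa+\lambda)\eta$. So no deterministic ratio is below $1+\frac1{l+1}\frac\kappa\lambda$.

### C. Constant Data Volume

The input (6) lets the volume fall almost to zero. We next show that $Q$ remains the right constant without any such fluctuation.

**Theorem 5.** *Fix any $d$, $\lambda>0$ and $l\ge0$. Restrict $\mathcal I(d,\lambda)$ to instances with $H_t=1$ for all $t\ge2$. The optimal randomized loss rate $\gamma^*$ and competitive ratio $r^*$ satisfy*
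$$\frac Q{l+2}\le\gamma^*\le\frac Q{l+1},\qquad\frac{Q}{\lambda(l+2)+\kappa+\delta}\le r^*-1\le\frac Q{\lambda(l+1)}.$$
*In particular, $r^*=1+\frac Q{\lambda l}+O(1/l^2)$ for fixed $d$ and $\lambda$.*

*Proof:* The upper bounds follow from Theorem 1. For the lower bounds, let
$$M_i=\max_{k\in S}\{d(i,k)+e(k)\},\qquad\bar M=\sum_i\pi_iM_i.$$
By Lemma 5, $Q\le\bar M\le\kappa+Q+\delta$.

Draw $J_0,\dots,J_N$ independently from $\pi$. Block $n$ again has slots $0,\dots,l+1$. Write $I=J_{n-1}$ and $J=J_n$, and set
$$\begin{aligned}c_0(k)&=\lambda+[M_I-d(I,k)-e(k)]^+,\\c_s(k)&=\lambda\qquad(1\le s\le l),\\c_{l+1}(k)&=\lambda+d(k,J)+d(J,k).\end{aligned}$$
Lemma 4 applies with $\eta=1$ and $B=\lambda+2\kappa$. In the accounting, charge the summand $d(J,k)$ of the last slot to the following block.

Let $n\ge2$. Suppose the algorithm ends block $n-1$ at $k'$ and chooses $k$ in slot 0 of block $n$. The charge carried over and the migration in slot 0 total $d(I,k')+d(k',k)\ge d(I,k)$. As before, the later migrations and the term $d(\cdot,J)$ total at least $d(k,J)$. The block is therefore charged at least
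$$\lambda(l+2)+d(I,k)+[M_I-d(I,k)-e(k)]^++d(k,J).$$
Since $J$ is independent of $(I,k)$, the expectation of this is at least $\lambda(l+2)+\bar M$.

The offline schedule that occupies $J_n$ throughout block $n$ pays $\lambda(l+2)+M_I-e(J)$ in that block. Its mean is $\lambda(l+2)+\bar M-Q$. The first block costs this schedule a bounded amount. Letting $N\to\infty$ gives
$$\gamma^*\ge\frac Q{l+2},\qquad r^*-1\ge\frac{Q}{\lambda(l+2)+\bar M-Q}.$$
Finally, $\bar M-Q\le\kappa+\delta$. □

### D. Bounded Spread of Service Costs

We now add the parameter of the OLM bound. Suppose that any two feasible decisions in one slot have non-migration costs within a factor $\epsilon>1$.

**Theorem 6.** *Let $r^*$ be the optimal randomized competitive ratio with lookahead $l$, over all instances obeying the bounds $\kappa,\lambda,\epsilon$ on $K$ data centers. Processing prices may vary over time. Then*
$$\frac{K-1}K\cdot\frac{\kappa}{\lambda l+\max\{\lambda,\frac\kappa{\epsilon-1}\}}\ \le\ r^*-1\ \le\ \frac{K-1}K\min\Big\{\epsilon-1,\ \frac\kappa{\lambda(l+1)}\Big\}.$$
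*The two sides are equal if $l=0$ or $\epsilon-1\ge\kappa/\lambda$. They are always within a factor of two.*

*Proof:* Let $m_t=\min_kc_t(k)$, so that $OPT\ge\sum_tm_t$. Choosing one data center uniformly at random and never migrating costs at most $m_t(1+(K-1)\epsilon)/K$ in slot $t$, in expectation. This elementary rule gives the first term of the minimum. HFHC gives the second.

For the lower bound, use (6) with uniform prices and uniform $\pi$. Then $e(k)=M=Q=\kappa(K-1)/K$, and the bracket vanishes. Replace $\lambda$ in the last slot of each block by $\mu=\max\{\lambda,\kappa/(\epsilon-1)\}$. Service costs in any one slot now differ by a factor of at most $1+\kappa/\mu\le\epsilon$. In realization (a) of Lemma 4 all routes are free, so this bound covers every feasible decision. Bounds (7) and (8) hold with $\lambda l+\mu$ in place of $\lambda(l+1)$. Hence $r^*-1\ge Q/(\lambda l+\mu)$.

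The upper bound equals $Q/A$, where $A=\max\{\lambda(l+1),\kappa/(\epsilon-1)\}$. We have $\lambda l+\mu\le2A$ always, and $\lambda l+\mu=A$ in the two stated cases. □

## VI. Comparison of the Guarantees

The experiments in [1] have $K=8$, $\kappa/\lambda\approx0.69$ and $\epsilon=1.7$. For these values, [1] reports a guarantee of 2.55 for OLM. Table I evaluates the proved bounds at $\kappa/\lambda=0.69$. Its entries are rounded worst-case guarantees, not measurements.

TABLE I: COMPETITIVE RATIOS FOR $K=8$, $\kappa/\lambda=0.69$

| | $l=0$ | $l=1$ | $l=2$ | $l=3$ |
|---|---|---|---|---|
| RFHC [1] | 1.690 | 1.345 | 1.230 | 1.173 |
| HFHC, any prices | 1.604 | 1.302 | 1.201 | 1.151 |
| HFHC, collinear prices | 1.345 | 1.173 | 1.115 | 1.086 |

Since $\epsilon-1\ge\kappa/\lambda$ here, Theorem 6 shows that no algorithm improves the second row from these parameters alone. With collinear prices, HFHC with lookahead $l$ has the guarantee that RFHC reaches with lookahead $2l+1$.

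## VII. Concluding Remarks

Drawing the endpoint of each frame from a zero-sum game replaces the largest migration price by the dispersion in the competitive ratio. When the volume may vary freely, the resulting ratio is optimal for every symmetric price matrix, and the loss rate is optimal for every price matrix. We have not determined the exact ratio for a given asymmetric matrix, for constant volume, or for $\epsilon-1<\kappa/\lambda$ with $l\ge1$. Theorems 4–6 bound the remaining gaps.

## References

[1] L. Zhang, C. Wu, Z. Li, C. Guo, M. Chen, and F. C. M. Lau, "Moving Big Data to The Cloud: An Online Cost-Minimizing Approach," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 12, 2013.

[2] M. Lin, Z. Liu, A. Wierman, and L. Andrew, "Online Algorithms for Geographical Load Balancing," in *Proc. of IGCC*, 2012.

[3] Y. Lin, G. Goel, and A. Wierman, "Online Optimization with Predictions and Non-convex Losses," *Proc. ACM Meas. Anal. Comput. Syst.*, 2020, arXiv:1911.03827.

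[4] M. Shi, X. Lin, and L. Jiao, "Combining Regularization with Look-Ahead for Competitive Online Convex Optimization," in *Proc. of IEEE INFOCOM*, 2021.

[5] Y. Li, G. Qu, and N. Li, "Online Optimization with Predictions and Switching Costs: Fast Algorithms and the Fundamental Limit," arXiv:1801.07780.

[6] K. Wang *et al.*, "Smoothed Online Combinatorial Optimization Using Imperfect Predictions," arXiv:2204.10979.

[7] A. Borodin, N. Linial, and M. Saks, "An Optimal On-line Algorithm for Metrical Task System," *J. ACM*, vol. 39, no. 4, 1992.

[8] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee, "Metrical Task Systems on Trees via Mirror Descent and Unfair Gluing," in *Proc. of SODA*, 2019.

[9] S. Bubeck, C. Coester, and Y. Rabani, "The Randomized $k$-Server Conjecture Is False!" in *Proc. of ACM STOC*, 2023.

[10] C. R. Rao, "Diversity and Dissimilarity Coefficients: A Unified Approach," *Theoretical Population Biology*, vol. 21, 1982.

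[11] R. Wolf, "On the Average Distance Property and Certain Energy Integrals," *Arkiv för Matematik*, vol. 35, pp. 387–400, 1997.

[12] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla, "Online Algorithms via Minimax and Posterior Matching," arXiv:2608.01616, 2026.

[13] A. C.-C. Yao, "Probabilistic Computations: Toward a Unified Measure of Complexity," in *Proc. of IEEE FOCS*, 1977.
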